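# A Centering Approach To Recover Distribution Processes from Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting data stream can be described by one distribution per time point or by one distribution per time window. Hinder, Vaquet, Komnick, and Hammer showed that, on finite horizons and standard Borel spaces, the second description determines the first if the time distribution is known or drift is present. In this work we give a short, self-contained proof of their theorem. We center the window probabilities of a single event. This yields an explicit formula for the time distribution and reduces its countable additivity to one estimate. The distributions at the time points are then obtained from Radon–Nikodym densities, and no measure on a product space has to be constructed. The proof allows an arbitrary measurable time domain. It also avoids an auxiliary statement of the original proof that fails in the generality claimed.

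## 1 Introduction

The distribution that generates a data stream may change over time, which is known as *concept drift*. A *distribution process* [5] models this by a time distribution $P_T$ and a data distribution $\mathcal D_t$ for every time point. Learning algorithms, however, see data pooled over windows. Hinder et al. [6] therefore introduced *windowed distribution systems* (WDSs), which only prescribe a distribution $\mathcal D_W$ for every window $W$. Their main theorem [6, Theorem 1] recovers a distribution process from such a system.

Their proof, the only one we know of, has two demanding parts. The first builds a joint distribution of data and time from a sequence of Markov kernels, using the Ionescu-Tulcea theorem on an infinite product, and then disintegrates it. The second shows by contradiction that the weights of the windows are countably additive, by comparing the tails of two specially constructed sequences of windows.

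We replace both parts. For the second, we fix an event $A$ and center its window probabilities, $g(W)=\mathcal D_W(A)-\mathcal D_{\mathcal T}(A)$. The set function $\nu=P_T\cdot g$ is additive, has total mass zero, and satisfies $|\nu|\le|g|$. Continuity therefore passes from $g$ to $\nu$, and then to the quotient $P_T=\nu/g$. For the first part, we write down the distribution function of $\mathcal D_t$ directly.

Several ingredients are known. Treating an averaging set function as a quotient of measures is due to Bolker [1] and Jeffrey [7]. In Jeffrey's decision theory the centering is customary, and the ratio (3) below is his formula for probability in terms of desirability. Piecing the weights together from finite subsystems is taken from [6]. Our kernel follows the classical construction of regular conditional distributions [3]. Related representation theorems for averages over finite sets are given in [4]. They require that the values do not lie on a line, which cannot be assumed here. Our contribution is the short argument that combines these ingredients, in particular its countable additivity step.

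We begin with the definitions (Section 2). We then state the results and compare the two proofs (Section 3), and close with some remarks (Section 4). The proofs are collected in Section 5.

## 2 Preliminary Notes: Distribution Processes and Windows

Throughout, the data space $(\mathcal X,\Sigma_{\mathcal X})$ and the time domain $(\mathcal T,\Sigma_{\mathcal T})$ are measurable spaces. All definitions in this section follow [6].

**Definition 1 (Distribution Process, Drift).** A *distribution process* $(\mathcal D_t,P_T)$ consists of a Markov kernel from $\mathcal T$ to $\mathcal X$ and a probability measure on $\mathcal T$. It has *drift* if $P_T^2(\{(s,t)\mid \mathcal D_s(A)\ne\mathcal D_t(A)\})>0$ for some $A\in\Sigma_{\mathcal X}$.

We write $\mathrm{DP}$ for the set of distribution processes. Two processes are identified if they share $P_T$ and their kernels agree $P_T$-almost everywhere. This convention is implicit in [6]. It is necessary, since averages over windows cannot detect a change on a null set.

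**Definition 2 (Window System).** A *window system* consists of a family $\mathcal W\subset\Sigma_{\mathcal T}$ of *windows* and a $\sigma$-ideal $\mathcal N\subset\Sigma_{\mathcal T}$ of *null windows* with the following properties:

1. finite disjoint unions of windows are windows;
2. $\mathcal W\cap\mathcal N=\emptyset$, and $\mathcal W\cup\mathcal N$ is a semi-ring;
3. every measurable subset of a window lies in $\sigma(\mathcal W\cup\mathcal N)$;
4. a measurable set whose intersection with every window lies in $\mathcal N$ itself lies in $\mathcal N$.

It has a *finite horizon* if $\mathcal T\setminus H\in\mathcal N$ for some window $H$.

**Definition 3 (WDS, Extension).** A *WDS* assigns to every window $W$ of a window system a probability measure $\mathcal D_W$ on $\mathcal X$, subject to three axioms.

- **(A1)** If $W\triangle W'\in\mathcal N$, then $\mathcal D_W=\mathcal D_{W'}$.
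- **(A2)** If windows $W_n$ increase to a window $W$, then $\mathcal D_{W_n}(A)\to\mathcal D_W(A)$ for all $A\in\Sigma_{\mathcal X}$.
- **(A3)** Any pairwise disjoint windows $W_1,\dots,W_n$ admit weights $\lambda_1,\dots,\lambda_n>0$ such that, for every non-empty $J\subset\{1,\dots,n\}$,
$$\Big(\sum_{j\in J}\lambda_j\Big)\,\mathcal D_{\bigcup_{j\in J}W_j}=\sum_{j\in J}\lambda_j\mathcal D_{W_j}.$$

The WDS is *constant* if all $\mathcal D_W$ coincide. Another WDS *extends* it if it retains all windows, all null windows, and all the distributions $\mathcal D_W$. We write $\mathrm{WDS}_{\mathrm{fh}}$ for the set of WDSs with a finite horizon.

**Definition 4 (Compatible Time Distribution).** A probability measure $P_T$ on $\mathcal T$ is *compatible* with a WDS if it is positive on $\mathcal W$, vanishes on $\mathcal N$, and satisfies
$$P_T(W)\,\mathcal D_W=\sum_{j=1}^nP_T(W_j)\,\mathcal D_{W_j}\tag{1}$$
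whenever $W$ is the disjoint union of windows $W_1,\dots,W_n$.

## 3 A Direct Reconstruction

### 3.1 From Windows to an Algebra

The complement of a window need not be a window or a null window. We first remove this inconvenience. For measurable sets, write $S\sim S'$ if $S\triangle S'\in\mathcal N$.

**Lemma 1.** *Given a WDS with a finite horizon, let $\overline{\mathcal W}$ consist of all $S\in\Sigma_{\mathcal T}$ with $S\sim W$ for some window $W$, and put $\mathcal D_S=\mathcal D_W$. Then $\mathcal T\in\overline{\mathcal W}$, and $\mathcal A=\overline{\mathcal W}\cup\mathcal N$ is an algebra that generates $\Sigma_{\mathcal T}$. Moreover, $(\overline{\mathcal W},\mathcal N,\mathcal D_S)$ is a WDS with the same compatible time distributions as the given one.*

We call this WDS the *completion*. To avoid case distinctions we also put $\mathcal D_N=\mathcal D_{\mathcal T}$ for $N\in\mathcal N$.

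**Definition 5 (Weighting).** A *weighting* on a subalgebra $\mathcal F\subset\mathcal A$ is a map $p:\mathcal F\to[0,1]$ with $p(\mathcal T)=1$ that vanishes exactly on $\mathcal F\cap\mathcal N$ and makes $S\mapsto p(S)\mathcal D_S$ finitely additive.

Evaluating at $\mathcal X$ shows that a weighting is itself finitely additive. By (A1) and (1), a probability measure is compatible if and only if its restriction to $\mathcal A$ is a weighting.

### 3.2 Recovering the Time-Point-Wise Setup

The passage from time points to windows is by averaging.

**Proposition 1.** *For a distribution process $(\mathcal D_t,P_T)$, let $\mathcal N$ be the measurable $P_T$-null sets, let $\mathcal W=\Sigma_{\mathcal T}\setminus\mathcal N$, and define $\mathcal D_W$ by*
$$P_T(W)\,\mathcal D_W(A)=\int_W\mathcal D_t(A)\,\mathrm dP_T(t)\qquad(W\in\mathcal W,\ A\in\Sigma_{\mathcal X}).\tag{2}$$
*This gives an element $I(\mathcal D_t,P_T)$ of $\mathrm{WDS}_{\mathrm{fh}}$ with which $P_T$ is compatible. It is non-constant if and only if the process has drift.*

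For the converse we have to solve (2), first for the kernel and then for the time distribution.

**Proposition 2.** *Let $\mathcal X$ be standard Borel. For every WDS with a finite horizon and every compatible $P_T$, there is a Markov kernel $\mathcal D_t$ satisfying (2). It is unique up to a $P_T$-null set.*

If the WDS is not constant, then $P_T$ need not be given. Working in the completion, choose a window $U$ and an event $A_0$ with $\mathcal D_U(A_0)\neq\mathcal D_{\mathcal T}(A_0)$. For $S\in\mathcal A$ put
$$g(S)=\mathcal D_S(A_0)-\mathcal D_{\mathcal T}(A_0),\qquad L(S)=\frac{g(S^c)}{g(S^c)-g(S)}.\tag{3}$$
We use $L(S)$ only when $g(S)\neq0$, and we will see that the denominator is then non-zero.

**Proposition 3.** *A non-constant WDS with a finite horizon has exactly one compatible time distribution $P_T=R(\mathcal D_W)$. If $V\in\{U,U^c\}$ and $S\in\mathcal A$ is a subset of $V$, then*
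$$P_T(S)=\begin{cases}L(S)&\text{if }g(S)\ne0,\\ L(V)-L(V\setminus S)&\text{if }g(S)=0.\end{cases}\tag{4}$$

Together, the three propositions give the main theorem of [6]. There, $\mathcal T$ is also assumed to be standard Borel, which we do not need.

**Theorem 1.** *Let $\mathcal X$ be a standard Borel space and $\mathcal T$ any measurable space.*

1. *The map*
$$\mathrm{DP}\to\mathrm{WDS}_{\mathrm{fh}}\times\Pr(\mathcal T),\qquad(\mathcal D_t,P_T)\mapsto(I(\mathcal D_t,P_T),P_T)$$
*has a left inverse $h$ such that $I(h(\mathcal D_W,P_T))$ extends $\mathcal D_W$ whenever $P_T$ is compatible with $\mathcal D_W$.*
2. *The restriction*
$$I:\{\text{processes with drift}\}\to\{\text{non-constant elements of }\mathrm{WDS}_{\mathrm{fh}}\}$$
*has the left inverse $f(\mathcal D_W)=h(\mathcal D_W,R(\mathcal D_W))$, and $I(f(\mathcal D_W))$ extends $\mathcal D_W$ for every non-constant $\mathcal D_W\in\mathrm{WDS}_{\mathrm{fh}}$.*

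### 3.3 Connection to the Original Proof

The two proofs divide the work as follows.

| Task | Proof in [6] | Present proof |
|---|---|---|
| Uniqueness of the weights | ratios propagated between atoms | formula (4) |
| Countable additivity | contradiction from two sequences of windows | estimate (5) |
| Joint distribution | Ionescu-Tulcea theorem, limit of marginals, reduction to countably generated $\sigma$-algebras | not needed |
| Kernel | disintegration theorem | formula (6) |

In [6], the joint distribution is constructed without any standard Borel assumption. This is not possible in general, as a classical example from the theory of product measures shows.

**Example 1.** Split $[0,1)$ into disjoint sets $\mathcal X$ and $\mathcal T$ of outer Lebesgue measure one, for instance a Bernstein set and its complement. Equip both with the trace of the Borel $\sigma$-algebra. With $\ell$ the Lebesgue measure and $E,F\subset[0,1)$ Borel, put
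$$P_T(E\cap\mathcal T)=\ell(E),\qquad\mathcal D_{E\cap\mathcal T}(F\cap\mathcal X)=\frac{\ell(E\cap F)}{\ell(E)}\quad\text{if }\ell(E)>0.$$
These are well-defined probability measures, because a Borel set that misses $\mathcal X$ or $\mathcal T$ is $\ell$-null. As in Proposition 1, they form a WDS on the non-null sets, and $P_T$ is compatible with it.

Let $C_n$ be the set of pairs $(x,t)\in\mathcal X\times\mathcal T$ that lie in a common interval $[k2^{-n},(k+1)2^{-n})$. A measure with $\mathcal D(A\times W)=P_T(W)\mathcal D_W(A)$ would give every $C_n$ mass one. But $C_n\searrow\emptyset$, since $\mathcal X\cap\mathcal T=\emptyset$. So there is no such measure.

Thus the auxiliary Theorem 2 and Lemma 2 of [6] need an additional hypothesis; see [8] for positive results under compactness assumptions. The argument in [6] uses that $C_m\nearrow C$ implies $C_m^\infty\nearrow C^\infty$ for the infinite Cartesian powers, which is false in general. The main theorem remains true, and our proof does not rely on these statements.

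## 4 Concluding Remarks and Future Work

We have recovered distribution processes from WDSs using only basic measure theory. A single event whose probability varies between windows determines the whole time distribution. The standard Borel assumption enters only in the construction of the kernel, and Example 1 shows that it cannot simply be dropped for the data space. Formula (4) assumes exact window probabilities. Its stability when they are estimated from samples, especially under weak drift, is left for future work.

## 5 Proofs

Besides elementary integration theory and the Radon–Nikodym theorem, we use three textbook facts, for which see e.g. [2].

- **(F1)** A finite, non-negative, finitely additive $\mu$ on an algebra extends uniquely to a measure on the generated $\sigma$-algebra if $\mu(S_n)\to0$ whenever $S_n\searrow\emptyset$ (Carathéodory). An inequality between two finite measures passes from the algebra to the $\sigma$-algebra (monotone class theorem).
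- **(F2)** Finite Borel measures on $\mathbb R$ correspond one-to-one to their distribution functions. Probability measures whose distribution functions $F_t(x)$ are measurable in $t$ form a Markov kernel ($\pi$-$\lambda$ theorem).
- **(F3)** A standard Borel space is isomorphic to a Borel subset of $[0,1]$.

### 5.1 Proof of Lemma 1

The definition of $\mathcal D_S$ is unambiguous by (A1), and $\overline{\mathcal W}\cap\mathcal N=\emptyset$ because $\mathcal N$ is an ideal. The finite horizon provides a window $H\sim\mathcal T$, so $\mathcal T\in\overline{\mathcal W}$.

For $E\in\mathcal W\cup\mathcal N$, the set $H\setminus E$ is a finite disjoint union of windows and null windows. Discarding the null ones leaves a set
$$E^*\in\mathcal W\cup\{\emptyset\}\qquad\text{with}\qquad E^*\subset E^c,\quad E^*\sim E^c.$$
Hence $\mathcal A$ is closed under complements. It is closed under intersections because $\mathcal W\cup\mathcal N$ is. It generates $\Sigma_{\mathcal T}$ because every measurable $S$ is the union of $S\cap H\in\sigma(\mathcal W\cup\mathcal N)$ and $S\setminus H\in\mathcal N$. Definition 2 and (A1) are now immediate for the completion.

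Finally, take countably many sets $S_j\sim W_j\in\mathcal W$ and put $N=\bigcup_j(S_j\triangle W_j)\in\mathcal N$. Then $N^*\sim\mathcal T$, and $S_j\cap N^*=W_j\cap N^*$ is an original window equivalent to $S_j$. Intersecting with $N^*$ preserves inclusions, disjointness, and unions. Thus (A2), (A3), and (1) carry over from the windows $S_j\cap N^*$ to the sets $S_j$. A measure that vanishes on $\mathcal N$ gives equivalent sets the same mass, so the compatible time distributions are unchanged. ∎

### 5.2 Proof of Proposition 1

Since $\mathcal W\cup\mathcal N=\Sigma_{\mathcal T}$ and $\mathcal T\in\mathcal W$, we have a window system with a finite horizon. For fixed $A$, the right-hand side of (2) and $P_T$ are both measures in $W$ that vanish on $\mathcal N$. This gives (A1). Their continuity from below gives (A2). Their additivity gives (1), and hence (A3) with $\lambda_j=P_T(W_j)$.

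By Fubini's theorem, the process has no drift if and only if $t\mapsto\mathcal D_t(A)$ is almost surely constant for every $A$. In that case the WDS is constant by (2). Otherwise, for some $A$, the set $W=\{t\mid\mathcal D_t(A)>\mathcal D_{\mathcal T}(A)\}$ has positive measure, and then $\mathcal D_W(A)>\mathcal D_{\mathcal T}(A)$. ∎

### 5.3 Proof of Propositions 2 and 3

By Lemma 1 we may replace the WDS by its completion in both statements, as neither side of (2) changes when $W$ is replaced by an equivalent set. The two proofs are independent, and we start with the time distribution.

*Proof of Proposition 3.* We proceed in three steps.

*Step 1: every finite subalgebra of $\mathcal A$ has a weighting.* Apply (A3) to its non-null atoms $W_1,\dots,W_n$ and normalize the weights to sum to one. Then $p(S)=\sum_{j:\,W_j\subset S}\lambda_j$ is a weighting by (A1) and (A3).

*Step 2: $\mathcal A$ has exactly one weighting.* Let $p$ be a weighting on any subalgebra $\mathcal F$ containing $U$. The set function $\nu(S)=p(S)g(S)$ is additive and $\nu(\mathcal T)=0$. Hence
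$$p(S)\,g(S)+(1-p(S))\,g(S^c)=0\qquad(S\in\mathcal F).$$
If $g(S)\neq0$, then $S$ is a window and $p(S)>0$. So $g(S^c)$ is non-zero and of the opposite sign, and $p(S)=L(S)$. In particular, $g(V)\ne0$ and $\nu(V)\ne0$ for both $V\in\{U,U^c\}$.

If $S\subset V$ and $g(S)=0$, then $\nu(V\setminus S)=\nu(V)\neq0$. So $g(V\setminus S)\ne0$ and $p(S)=L(V)-L(V\setminus S)$.

Thus $p$ obeys (4), and for every $S\in\mathcal F$ the value $p(S)=p(S\cap U)+p(S\cap U^c)$ depends on neither $p$ nor $\mathcal F$. Call it $P_T(S)$. Any two sets of $\mathcal A$ lie, together with $U$, in a finite subalgebra. By Step 1, $P_T$ is therefore defined on all of $\mathcal A$ and is a weighting. It is the only one, since we may take $\mathcal F=\mathcal A$ above.

*Step 3: $P_T$ is countably additive.* Let $S_n\nearrow\mathcal T$ in $\mathcal A$, let $V\in\{U,U^c\}$, and put $\nu=P_T\cdot g$. Using $-\nu(V)=\nu(V^c)$ and then (A2), we get
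$$|\nu(V\cap S_n)-\nu(V)|=|\nu(S_n\cup V^c)|\le|g(S_n\cup V^c)|\longrightarrow|g(\mathcal T)|=0.\tag{5}$$
As $\mathcal N$ is a $\sigma$-ideal, $V\cap S_n$ is a window for large $n$. So (A2) also gives $g(V\cap S_n)\to g(V)\ne0$, and
$$P_T(V\cap S_n)=\frac{\nu(V\cap S_n)}{g(V\cap S_n)}\longrightarrow\frac{\nu(V)}{g(V)}=P_T(V).$$
Adding the cases $V=U$ and $V=U^c$ yields $P_T(S_n)\to1$. By (F1), $P_T$ extends uniquely to a probability measure on $\Sigma_{\mathcal T}$. Since the compatible time distributions are exactly those that restrict to a weighting on $\mathcal A$, this extension is the only one. ∎

*Proof of Proposition 2.* By (F3) we may assume that $\mathcal X$ is a Borel subset of $[0,1]$, and we regard all $\mathcal D_S$ as measures on $\mathbb R$. For rational $q$ put
$$\mu_q(S)=P_T(S)\,\mathcal D_S((-\infty,q])\qquad(S\in\mathcal A).$$
These set functions are additive by compatibility, and $0\le\mu_q\le\mu_r\le P_T$ for $q\le r$. In particular, $\mu_q(S_n)\to0$ if $S_n\searrow\emptyset$. By (F1) they extend to measures on $\Sigma_{\mathcal T}$ that satisfy the same inequalities. They therefore have $P_T$-densities $\varphi_q:\mathcal T\to[0,1]$, and $q\mapsto\varphi_q(t)$ is non-decreasing for all $t$ outside one null set. We choose $\varphi_q\equiv0$ for $q<0$ and $\varphi_q\equiv1$ for $q\geq1$, and define
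$$F_t(x)=\inf\{\varphi_q(t)\mid q\in\mathbb Q,\ q>x\}.\tag{6}$$
For every $t$, this function of $x$ is non-decreasing and right-continuous, equals $0$ for $x<0$, and equals $1$ for $x\ge1$. It is also measurable in $t$. By (F2) it defines a Markov kernel $\mathcal D_t$ from $\mathcal T$ to $\mathbb R$.

Let $W$ be a window and let rationals $q_n>x$ decrease to $x$. Then $\varphi_{q_n}(t)\to F_t(x)$ for almost all $t$, so dominated convergence gives
$$\int_WF_t(x)\,\mathrm dP_T(t)=\lim_{n\to\infty}\mu_{q_n}(W)=P_T(W)\,\mathcal D_W((-\infty,x]).$$
The two sides of (2) are thus finite measures in $A$ with the same distribution function, so they agree. Taking $W=\mathcal T$ and $A=\mathcal X$ shows that $\mathcal D_t(\mathcal X)=1$ almost everywhere. On the exceptional measurable null set we replace $\mathcal D_t$ by $\mathcal D_{\mathcal T}$. This gives a kernel into $\mathcal X$ that satisfies (2).

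For any kernel $\mathcal D'_t$ satisfying (2), the function $t\mapsto\mathcal D'_t((-\infty,q])$ is a density of $\mu_q$ by (F1). So outside one null set, the distribution functions of $\mathcal D_t$ and $\mathcal D_t'$ agree at all rationals, and hence $\mathcal D_t=\mathcal D'_t$. ∎

### 5.4 Proof of Theorem 1

*Part 1.* For a compatible pair, let $h(\mathcal D_W,P_T)=(\mathcal D_t,P_T)$ with the kernel from Proposition 2. On all other pairs define $h$ arbitrarily. The time distribution of a process is compatible with its induced WDS, and its kernel solves (2). The uniqueness in Proposition 2 therefore shows that $h$ is a left inverse.

For any compatible pair, $P_T$ is positive on $\mathcal W$ and zero on $\mathcal N$. So $I(h(\mathcal D_W,P_T))$ retains all windows and null windows, and by (2) it retains the distributions $\mathcal D_W$. Hence it is an extension.

*Part 2.* By Proposition 1, $I$ maps processes with drift to non-constant WDSs. If $\mathcal D_W$ is non-constant, then $I(f(\mathcal D_W))$ extends it by Proposition 3 and Part 1. This extension is non-constant as well, so $f(\mathcal D_W)$ has drift.

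Finally, if $(\mathcal D_t,P_T)$ has drift, the uniqueness in Proposition 3 gives $R(I(\mathcal D_t,P_T))=P_T$. By Part 1, $f(I(\mathcal D_t,P_T))=(\mathcal D_t,P_T)$. ∎
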